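# Capturing Regular Composition Rules with Octagons: A Counterexample and Short Proofs of Two Corrected Statements

Claude

*Autonomous unpublished manuscript*

## Abstract

Octagon embeddings represent each relation of a knowledge graph by a product of planar octagons. Charpenay and Schockaert state that such embeddings can exactly capture any set of regular composition rules whose non-trivial consequences are all regular. We show that, under their definition of capturing a rule, this statement is false. We then give short proofs of two corrected statements, each for the whole of that class of rule bases. The first keeps octagons, but counts a rule as captured only when its inclusion holds in every coordinate. This is the property which the original argument sets out to establish. The second keeps the original definition, but uses possibly degenerate parallelograms instead of octagons. In both cases the regions are given explicitly and checked directly.

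## 1 Introduction

A region based embedding of a knowledge graph assigns a vector to each entity and a set of pairs of vectors to each relation. Such an embedding is an interpretation in the logical sense, so we can ask which rules are true in it. For example, the rule

$$r_1(X,Y)\wedge r_2(Y,Z)\rightarrow r_3(X,Z)$$

is true when the composition of the first two regions lies inside the third. If we want to build a rule base into an embedding, we need to know that doing so does not force other rules to become true.

Charpenay and Schockaert [2024] studied this question for products of octagons. Their main result on rules (Proposition 10) concerns rule bases in which no non-trivial entailed rule mentions a relation twice. It states that for each such rule base, some octagon embedding captures precisely the entailed composition rules. The argument takes seven lemmas. It uses octagons defined by recursive closure, several structural inductions, and a composition formula which was checked with a solver.

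Our aim is to give a simpler proof of this result. For the statement as printed no proof is possible, because it is false. The obstacle is that a product is empty as soon as one factor is, so an inclusion between products can hold even though it fails in some coordinate. We prove the following.

- There is a rule base in the class which no octagon embedding captures exactly, in any dimension (Proposition 1).
- For every rule base in the class, there is an octagon embedding in which the entailed composition rules are precisely those that hold in every coordinate (Proposition 2).
- For every rule base in the class, the printed statement holds with possibly degenerate parallelograms in place of octagons (Proposition 3).

Neither positive result needs a closure operation, an induction over the rule base, or a machine computation. The three proofs are given in the appendix. They are independent of each other and use no result from the original paper.

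## 2 Preliminaries

**Rules.** We fix a finite non-empty set of relations $\mathcal R$. An *extended composition rule*, or simply a *rule*, has the form

$$r_1(X_1,X_2)\wedge\dots\wedge r_k(X_k,X_{k+1})\rightarrow r(X_1,X_{k+1})$$

with $k\ge 1$. We treat its body as a word $w=r_1\cdots r_k$ and write the rule as $w\subseteq r$. It is *regular* if $r_1,\dots,r_k,r$ are distinct, and *trivial* if it is $r\subseteq r$. The following definition names the hypothesis of Charpenay and Schockaert.

**Definition 1.** A set $\mathcal K$ of regular rules is *admissible* if every rule that it entails is trivial or regular.

Let $L_s=\{w \mid \mathcal K\models w\subseteq s\}$. For admissible $\mathcal K$, two facts are immediate, and the positive results need nothing else:

- **(F1)** We have $s\in L_s$. If $t_1\cdots t_p\in L_s$ and $v_i\in L_{t_i}$ for all $i$, then $v_1\cdots v_p\in L_s$.
- **(F2)** No word in $L_s$ has a repeated letter. In particular, $L_s$ is finite.

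**Coordinate-wise embeddings.** An *octagon* is a subset of $\mathbb R^2$ defined by non-strict lower and upper bounds on $x$, $y$, $y-x$ and $x+y$. Degenerate cases are included. A *coordinate-wise embedding* assigns planar regions $O_s^1,\dots,O_s^n$ to each relation $s$, and represents $s$ by

$$X_s=\{(\mathbf x,\mathbf y)\in\mathbb R^n\times\mathbb R^n \mid (x_i,y_i)\in O_s^i\text{ for all } i\}.$$

It is an *octagon embedding* if all these planar regions are octagons. We omit the superscript when the coordinate is fixed.

**Capturing rules.** Composition is defined by

$$A\diamond B=\{(x,z)\mid \exists y\,.\,(x,y)\in A\wedge (y,z)\in B\}.$$

For $w=r_1\cdots r_k$ we put $X_w=X_{r_1}\diamond\dots\diamond X_{r_k}$, and we define $O_w^i$ likewise. As in [Charpenay and Schockaert, 2024], the embedding *captures* $w\subseteq r$ if $X_w\subseteq X_r$. We say that the rule *holds in coordinate $i$* if $O^i_w\subseteq O^i_r$. Since $X_w$ is the product of the sets $O_w^i$, we have

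$$X_w\subseteq X_r\iff \big(\forall i\,.\,O_w^i\subseteq O_r^i\big)\ \vee\ \big(\exists i\,.\,O_w^i=\emptyset\big).\tag{1}$$

## 3 Expressivity of Octagon Embeddings

### 3.1 Capturing Rules Exactly

Proposition 10 of [Charpenay and Schockaert, 2024] asserts that every admissible $\mathcal K$ has an octagon embedding which captures $\mathcal K$ and captures only entailed rules. We begin by refuting this.

**Proposition 1.** *There is a finite admissible rule base $\mathcal K$ such that every octagon embedding which captures all rules of $\mathcal K$ also captures a rule that $\mathcal K$ does not entail. This remains true if infinite bounds are allowed.*

An exact embedding must keep every composition non-empty, by (1). Along a sufficiently long path, this lets us slide some steps parallel to the diagonal and exchange their order. The rule base is designed to entail the rules for the reordered paths, but not the rule for the original path.

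### 3.2 Capturing Rules in Every Coordinate

The final lemmas of the original argument assert that each unwanted rule fails in some coordinate. They thus address only the first disjunct of (1). That assertion is true for all admissible rule bases.

**Proposition 2.** *Let $\mathcal K$ be admissible. There is an octagon embedding, with non-empty bounded octagons, such that a rule holds in every coordinate iff it is entailed by $\mathcal K$.*

In particular, for each rule which is not entailed, some one-dimensional octagon embedding captures $\mathcal K$ without capturing that rule. Proposition 1 says that these embeddings cannot always be replaced by a single one.

We take two ideas from Charpenay and Schockaert: one coordinate is used for each body $r_1\cdots r_k$ to be tested, and $y-x$ is bounded by the number of relations $r_j$ on which a head depends. Our simplification is to lower this bound by one unless these relations are consecutive and, in the given order, entail the head. Together with one bound on $x$ and one on $y$, this describes the octagons outright.

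Proposition 2 also needs a new proof for another reason. The original appendix has a lemma which infers an entailment from the lower $x$-bound of an octagon, and this lemma fails for $\mathcal K=\{r_1\subseteq s,\ r_2r_1\subseteq s\}$. In the coordinate which tests $r_1r_2$, the octagon of $s$ contains that of $r_1$, so its lower $x$-bound is 1. The lemma would then give $\mathcal K\models r_1r_2\subseteq s$, which is false.

## 4 Expressivity of Parallelogram Embeddings

The second disjunct of (1) never applies if all planar regions contain the origin. We can arrange this by allowing one slope which octagons lack.

**Proposition 3.** *Let $\mathcal K$ be admissible and let $N=|\mathcal R|+1$. There is a coordinate-wise embedding which captures a rule iff it is entailed by $\mathcal K$, and whose planar regions are bounded, possibly degenerate, parallelograms with sides of slopes $1$ and $N/(N+1)$.*

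The parallelograms we use are totally ordered by inclusion. Each relation can therefore take the largest parallelogram required by any of its entailed bodies, and no hull has to be formed.

## 5 Related Work

Gutiérrez-Basulto and Schockaert [2018] studied which rules can be modelled with arbitrary convex regions. Products of parallelograms are the regions of ExpressivE [Pavlović and Sallinger, 2023]. Bourgaux et al. [2024] compare several senses in which an embedding can be faithful to a knowledge base.

The closest work is [Charpenay and Schockaert, 2024]. Besides the ideas credited in Section 3.2, we follow it in indexing coordinates by assignments in the proof of Proposition 3. The product of pairs in that proof is a fragment of its formula for composing octagons. We know of no other proof, and no earlier correction, of its Proposition 10. Pavlović et al. [2025] quote that proposition, and study further classes of rule bases using comparisons across coordinates. They also read rules as grammar productions, a standard device which we use below.

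Charpenay and Schockaert [2025] report that MuRE captures the same class of rule bases as region based models. We rely on the abstract of that paper for this description and have not compared proofs. Accordingly, we claim no priority for the observation that a model other than octagons can handle admissible rule bases. Proposition 1 concerns octagons only.

## 6 Conclusions

Octagon embeddings cannot exactly capture every admissible rule base. The intended result can be recovered for all such rule bases, with a short proof, either by testing inclusions in each coordinate or by using parallelograms. We leave open which admissible rule bases have an exact octagon embedding under the original definition.

## Appendix A: Capturing Rules: Negative Result

We use the theorem of Erdős and Szekeres [1935]: every sequence of $(m-1)^2+1$ real numbers has a non-decreasing or non-increasing subsequence of length $m$. In this section, octagons may have infinite bounds.

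Part (a) of the next lemma is known [Charpenay and Schockaert, 2024]; see also [Miné, 2006]. We prove it by Fourier–Motzkin elimination.

**Lemma 1.**

*(a) The composition of two octagons is an octagon.*

*(b) Let $O$ be an octagon, let $(x,y)\in O$ and let $x'\le x$. If $O$ has a point whose first component is at most $x'$, then $(x',y')\in O$ for some $y'\ge y-(x-x')$.*

*Proof.* (a) Consider the constraints on $(x,y)$ and on $(y,z)$. Those that involve $y$ bound it from above or below by an expression $c$, $c\pm x$ or $c\pm z$, with $c$ constant. A suitable $y$ exists iff the other constraints hold and each lower bound is at most each upper bound. Every resulting inequality is either constant or a bound on $x$, $z$, $z-x$ or $x+z$.

(b) By convexity, $O$ contains a point $(x',y'')$. The upper bounds on the second component are affine functions of the first, with slopes in $\{-1,0,1\}$. Hence $y-(x-x')$ satisfies them at $x'$. We can thus take $y'=\max(y'',\,y-(x-x'))$. ∎

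**Lemma 2.** *Let $A,B,C,S,T$ be octagons with $A\cup B\subseteq S$ and $A\cup C\cup(A\diamond C)\subseteq T$. Let $q_0\le q_1\le q_2\le q_3$ satisfy $(q_0,q_1)\in A$, $(q_1,q_2)\in B$ and $(q_2,q_3)\in C$. If $B$ and $C$ each have a point whose first component is at most $q_0$, then*

$$(q_0,q_2)\in S\quad\text{or}\quad(q_0,q_3)\in B\diamond T.$$

*Proof.* Lemma 1(b) gives points $(q_0,y)\in B$ and $(q_1,z)\in C$ with

$$y\ge q_2-q_1+q_0\ge q_0,\qquad z\ge q_3-q_2+q_1.$$

If $y\ge q_2$, then $(q_0,q_2)$ lies between the points $(q_0,q_1)$ and $(q_0,y)$ of $S$, so it belongs to $S$.

Now suppose $y<q_2$. It suffices to show that $(y,q_3)\in T$. The octagon $T$ contains $(q_0,q_1)$, $(q_2,q_3)$ and $(q_0,z)$. The point $(y,q_3)$ lies componentwise between the first two, so it satisfies the bounds of $T$ on each component and on their sum. It also satisfies the bounds on their difference, because

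$$q_3-q_2\ \le\ q_3-y\ \le\ q_3-q_2+q_1-q_0\ \le\ z-q_0.\qquad∎$$

**Proof of Proposition 1.**

*The rule base.* Let $w=a_1\cdots a_{36}$ be a word of distinct relations. Write $w_{i,j}=a_{i+1}\cdots a_j$, which is the empty word if $i=j$. We use a further relation $r$. For all $0\le i<j<l\le 36$, we introduce a fresh relation $s=s_{ijl}$ with the rules

$$w_{i,j}\subseteq s,\qquad w_{j,l}\subseteq s,\tag{2}$$

$$w_{0,i}\;s\;w_{l,36}\subseteq r.\tag{3}$$

For all $0\le i<j<l<m\le 36$, we introduce a fresh relation $t=t_{ijlm}$ with the rules

$$w_{i,j}\subseteq t,\qquad w_{l,m}\subseteq t,\qquad w_{i,j}\,w_{l,m}\subseteq t,\tag{4}$$

$$w_{0,i}\;w_{j,l}\;t\;w_{m,36}\subseteq r,\qquad w_{0,i}\;t\;w_{j,l}\;w_{m,36}\subseteq r.\tag{5}$$

Let $\mathcal K$ consist of the rules (2)–(5).

*Its consequences.* A rule $v\subseteq g$ is entailed only if $v$ can be derived from $g$ by repeatedly replacing the head of a rule of $\mathcal K$ by its body. To see this, interpret each relation as the set of pairs $(i,j)$ such that letters $i+1,\dots,j$ of $v$ form a word derivable from that relation. This is a model of $\mathcal K$ in which $0,1,\dots,|v|$ is a $v$-path. If the rule is entailed, the interpretation of $g$ must therefore contain $(0,|v|)$.

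The non-trivial entailed rules are thus those of $\mathcal K$, together with those obtained by substituting (2) into (3) or (4) into (5). Put $A=w_{i,j}$, $B=w_{j,l}$ and $C=w_{l,m}$. The substitutions give the words obtained from $w$ by replacing $AB$ by $A$ or $B$, or by replacing $ABC$ by one of

$$BA,\quad BC,\quad BAC,\quad AB,\quad CB,\quad ACB.$$

None of these words repeats a letter, contains $r$, or equals $w$. Hence $\mathcal K$ is admissible and $\mathcal K\not\models w\subseteq r$.

*The unwanted rule.* Consider an octagon embedding which captures $\mathcal K$. If $X_v=\emptyset$ for some non-empty word $v$, it captures the non-entailed rule $vv\subseteq r$ and we are done. Otherwise, all compositions are non-empty in all coordinates, and by (1) the rules of $\mathcal K$ hold in each coordinate. We show that $w\subseteq r$ then holds in each coordinate as well.

Fix a coordinate and numbers $x_0,\dots,x_{36}$ with $(x_{i-1},x_i)\in O_{a_i}$ for all $i$. We need to show that $(x_0,x_{36})\in O_r$. By the Erdős–Szekeres theorem, there are indices $i_0<\dots<i_6$ for which the numbers $p_h=x_{i_h}$ form a monotone sequence. The map $(x,y)\mapsto(-x,-y)$ preserves octagons and composition, so we may assume $p_0\le\dots\le p_6$. For $1\le h\le 6$, let $W_h$ be the composition along the word $w_{i_{h-1},i_h}$. It contains $(p_{h-1},p_h)$, and it is an octagon by Lemma 1(a).

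- Suppose $W_5$ and $W_6$ each have a point whose first component is at most $p_3$. Let $S$ and $T$ be the octagons of $s_{i_3i_4i_5}$ and $t_{i_3i_4i_5i_6}$. By (2) and (4), Lemma 2 applies to $W_4,W_5,W_6,S,T$ and $p_3,\dots,p_6$. It gives $(p_3,p_5)\in S$ or $(p_3,p_6)\in W_5\diamond T$.

- Otherwise, for some $W\in\{W_5,W_6\}$, all points of $W$ have first component greater than $p_3$. Since $W_1\diamond W$ and $W_2\diamond W$ are non-empty, $W_1$ and $W_2$ each have a point whose second component is greater than $p_3$. Let $S$ and $T$ be the octagons of $s_{i_1i_2i_3}$ and $t_{i_0i_1i_2i_3}$. The reflection $O^*=\{(-y,-x)\mid(x,y)\in O\}$ preserves octagons and reverses the order of composition. Lemma 2 therefore applies to $W_3^*,W_2^*,W_1^*,S^*,T^*$ and $-p_3,\dots,-p_0$. Reflecting back, we obtain $(p_1,p_3)\in S$ or $(p_0,p_3)\in T\diamond W_2$.

In each case, we extend the pair obtained by the initial and final parts of the path $x_0,\dots,x_{36}$. This gives a path from $x_0$ to $x_{36}$ along the body of a rule in (3) or (5). Hence $(x_0,x_{36})\in O_r$. ∎

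## Appendix B: Capturing Rules: Octagons

**Proof of Proposition 2.** Let $D_s$ be the set of relations occurring in words of $L_s$. Then $s\in D_s$, and (F1) and (F2) give:

$$\text{if } t_1\cdots t_p\in L_s,\text{ then } D_{t_1},\dots,D_{t_p}\text{ are pairwise disjoint subsets of } D_s.\tag{6}$$

We construct finitely many coordinates such that all entailed rules hold in each of them, while every other rule fails in at least one.

*Bodies with a repeated letter.* For each $a\in\mathcal R$, we take a coordinate with

$$O_s=\{(x,y)\in[0,2]^2\mid y-x\le |D_s\cap\{a\}|\}.$$

All entailed rules hold here by (6). If $a$ occurs at least twice in $w$, then $(0,2)\in O_w$: move up by 1 at two occurrences of $a$ and stay in place at all other letters. No $O_r$ contains $(0,2)$, so every rule with body $w$ fails.

*Bodies without a repeated letter.* We take one coordinate for each such word $w=r_1\cdots r_k$. Let

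$$I_s=\{j\mid r_j\in D_s\},\qquad \ell_s=\min I_s-1,\qquad h_s=\max I_s,$$

where $\ell_s=k$ and $h_s=0$ if $I_s=\emptyset$. Call $s$ *tight* if $I_s\neq\emptyset$ and $r_{\ell_s+1}\cdots r_{h_s}\in L_s$. In that case $I_s=\{\ell_s+1,\dots,h_s\}$. Put $d_s=|I_s|$ if $s$ is tight and $d_s=|I_s|-1$ otherwise, and define

$$O_s=\{(x,y)\in[\ell_s,k]\times[0,h_s]\mid y-x\le d_s\}.$$

This is a bounded octagon containing $(k,0)$.

We first show that entailed rules hold. Let $t_1\cdots t_p\in L_s$ and let $(x_{i-1},x_i)\in O_{t_i}$ for $1\le i\le p$. By (6), we have $x_0\in[\ell_s,k]$, $x_p\in[0,h_s]$ and

$$x_p-x_0\ \le\ \sum_i d_{t_i}\ \le\ \sum_i|I_{t_i}|\ \le\ |I_s|.$$

It thus suffices to show that $s$ is tight when $x_p-x_0>|I_s|-1$. In that case both sums, being integers, equal $|I_s|$. So every $t_i$ is tight and the intervals $I_{t_i}$ partition $I_s$. Consequently,

$$|I_s|-1\ <\ x_p-x_0\ \le\ h_{t_p}-\ell_{t_1}\ =\ |I_s|-\sum_{i<p}\big(h_{t_i}-\ell_{t_{i+1}}\big).$$

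Each term of the last sum is a non-negative integer, since $\ell_{t_{i+1}}\le x_i\le h_{t_i}$. All terms therefore vanish, which means that $I_{t_1},\dots,I_{t_p}$ follow one another in this order. By (F1), $s$ is tight.

Finally, suppose that $w\subseteq r$ holds in this coordinate. We have $j\in I_{r_j}$, and either $|I_{r_j}|\ge2$ or $r_j$ is tight. Hence $d_{r_j}\ge1$ and $(j-1,j)\in O_{r_j}$. It follows that $(0,k)\in O_w\subseteq O_r$, so $d_r\ge k$. Thus $r$ is tight with $I_r=\{1,\dots,k\}$, which says that $w\in L_r$. ∎

## Appendix C: Capturing Rules: Parallelograms

**Proof of Proposition 3.** Order $M=\{0,1,2,\dots\}\times\{0,\dots,N\}$ lexicographically, and equip it with the product

$$(d,b)(d',b')=(d+d',\ \min(b+d',b')).$$

This product is associative, with

$$(d_1,b_1)\cdots(d_p,b_p)=\Big(\sum_i d_i,\ \min_i\,(b_i+d_{i+1}+\dots+d_p)\Big).\tag{7}$$

For $(d,b)\in M$, define the parallelogram

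$$P(d,b)=\{(x,y)\mid 0\le y-x\le d,\ \ 0\le N(y-x)+y\le Nd+b\}.$$

It contains $(0,0)$. If $\mu\le\mu'$ then $P(\mu)\subseteq P(\mu')$, because both $d$ and $Nd+b$ are non-decreasing along $M$. We also have $P(\mu)\diamond P(\mu')\subseteq P(\mu\mu')$. Indeed, if $(x,y)\in P(d,b)$ and $(y,z)\in P(d',b')$, then $0\le z-x\le d+d'$ and

$$\begin{aligned}
N(z-x)+z&=N(y-x)+\big[N(z-y)+z\big]\ \in\ [0,\ N(d+d')+b'],\\
N(z-x)+z&=\big[N(y-x)+y\big]+(N+1)(z-y)\ \le\ N(d+d')+b+d'.
\end{aligned}$$

*The embedding.* We take one coordinate for each assignment $\alpha:\mathcal R\to\{0,1\}\times\{0,\dots,N\}$, and extend $\alpha$ multiplicatively to words. For each relation $s$, choose $v_s\in L_s$ with $\alpha(v_s)$ maximal, and put

$$O_s=P(\alpha(v_s)).$$

Since $s\in L_s$, we have $P(\alpha(s))\subseteq O_s$.

*Entailed rules are captured.* If $t_1\cdots t_p\in L_s$, then $v_{t_1}\cdots v_{t_p}\in L_s$ by (F1). In every coordinate, we thus have

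$$O_{t_1}\diamond\dots\diamond O_{t_p}\subseteq P(\alpha(v_{t_1}\cdots v_{t_p}))\subseteq O_s.$$

*Captured rules are entailed.* Suppose that $w\subseteq r$ is captured, where $w=r_1\cdots r_k$. All compositions contain the origin, so by (1) the rule holds in every coordinate.

Suppose some letter $a$ is repeated in $w$. Take $\alpha(a)=(1,N)$ and $\alpha(s)=(0,N)$ for $s\ne a$. As $N\ge2$, every $O_s$ contains $(0,0)$, $(1,1)$ and $(2,2)$, while $O_a$ also contains $(0,1)$ and $(1,2)$. Hence $(0,2)\in O_w\subseteq O_r$. This forces $a$ to occur at least twice in $v_r$, contradicting (F2).

The letters of $w$ are therefore distinct, and $k+1\le N$. Take $\alpha(r_j)=(1,j+1)$ for $1\le j\le k$, and $\alpha(s)=(0,0)$ for all other $s$. Then $(j,j+1)\in O_{r_j}$, so $(1,k+1)\in O_r=P(d,b)$, where $(d,b)=\alpha(v_r)$. The first constraint of $P(d,b)$ gives $d\ge k$. By (F2), $v_r$ then contains each $r_j$ exactly once, and $d=k$. The second constraint now gives $b\ge k+1$.

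By (7), a letter of $v_r$ other than $r_1,\dots,r_k$ would give $b\le k$, so $v_r$ is a permutation of $w$. Again by (7), each $r_j$ is followed in $v_r$ by at least $k-j$ letters. Thus $r_1$ comes first, $r_2$ second, and so on. We conclude that $w=v_r\in L_r$. ∎

## References

[Bourgaux et al., 2024] C. Bourgaux, R. Guimarães, R. Koudijs, V. Lacerda and A. Ozaki. Knowledge base embeddings: Semantics and theoretical properties. In *KR*, 2024. arXiv:2408.04913.

[Charpenay and Schockaert, 2024] V. Charpenay and S. Schockaert. Capturing knowledge graphs and rules with octagon embeddings. In *IJCAI*, pages 3289–3297, 2024. Version with appendix: arXiv:2401.16270.

[Charpenay and Schockaert, 2025] V. Charpenay and S. Schockaert. Less is MuRE: Revisiting shallow knowledge graph embeddings. In *EMNLP*, pages 15417–15443, 2025.

[Erdős and Szekeres, 1935] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

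[Gutiérrez-Basulto and Schockaert, 2018] V. Gutiérrez-Basulto and S. Schockaert. From knowledge graph embedding to ontology embedding? An analysis of the compatibility between vector space representations and rules. In *KR*, 2018. arXiv:1805.10461.

[Miné, 2006] A. Miné. The octagon abstract domain. *Higher-Order and Symbolic Computation*, 19(1):31–100, 2006.

[Pavlović and Sallinger, 2023] A. Pavlović and E. Sallinger. ExpressivE: A spatio-functional embedding for knowledge graph completion. In *ICLR*, 2023. arXiv:2206.04192.

[Pavlović et al., 2025] A. Pavlović, E. Sallinger and S. Schockaert. Faithful differentiable reasoning with reshuffled region-based embeddings. In *KR*, 2025. arXiv:2406.09529.
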